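\documentclass[11pt,a4paper,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{E}}
\renewcommand{\P}{\operatorname{P}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}
\title{Lower estimates for Bermudan options with many exercise dates: regression errors need not accumulate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to logarithmic factors, how the optimal rate of convergence for lower estimates of a Bermudan price depends on the number $L$ of exercise dates. The underlying Markov chain takes values in $[0,1]^d$, its marginal laws are bounded below, and each continuation value is $\beta$-H\"older. No regularity of the transition kernels is assumed, and no regularity in time. We show that $M$ independent paths suffice to estimate all continuation values uniformly at the single-date rate $\varepsilon_M=M^{-\beta/(2\beta+d)}$, up to a power of $\log(LM)$. Under the boundary assumption with exponent $\alpha$ and constant $b$, the minimax bias of a lower estimate is then $\varepsilon_M\min\{1,bL\varepsilon_M^\alpha\}$, again up to such a power. The estimates are obtained by testing candidates against trading strategies that have short descriptions. The results concern the number of paths and not the computing time.
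\end{abstract}

\section{Introduction}
A Bermudan option can be exercised once, on any one of $L\ge2$ given dates. Let $X_1,\dots,X_L$ be the states of the market on these dates. They form a Markov chain whose transition kernel may change from date to date. Exercise on date $k$ yields a known discounted payoff $f_k(X_k)\in[0,1]$. The price is $V_0=\sup_\tau\E f_\tau(X_\tau)$, where $\tau$ ranges over stopping times with values in $\{1,\dots,L\}$. It equals $\E V_1(X_1)$, where $C_L=0$ and
\begin{equation}\label{DP}
V_k=\max(f_k,C_k),\qquad C_k(x)=\E[V_{k+1}(X_{k+1})\mid X_k=x].
\end{equation}
Regression methods, such as those of \citet{LS} and \citet{TV}, use $M$ independent paths to estimate the continuation values $C_k$. Any estimates $\widehat C_k$, with $\widehat C_L=0$, define the rule
\begin{equation}\label{Rule}
\widehat\tau=\min\{k:\ \widehat C_k(X_k)\le f_k(X_k)\}.
\end{equation}
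The average payoff $\widehat V_0$ of this rule on new paths is a lower estimate of the price. Its bias is $V_0-\E\widehat V_0=V_0-\E f_{\widehat\tau}(X_{\widehat\tau})$.

\citet{B1} introduced a boundary assumption with exponent $\alpha$, and showed that errors of order $\varepsilon$ in the continuation values then cause a bias of order $\varepsilon^{1+\alpha}$. For $\beta$-H\"older transition densities and non-degenerate marginals in dimension $d$, his local polynomial recursion achieves, up to a logarithm, the accuracy
\[
\varepsilon_M=M^{-\beta/(2\beta+d)}.
\]
Here $L$ is fixed. The proof adds up the regression errors of all later dates, so the bound on $\widehat C_k-C_k$ is proportional to $L$. Moreover, the constants describing the transition densities deteriorate as the dates move closer together, even when the continuation values stay equally smooth.

Is this accumulation a feature of the problem, or only of the method? There is a reason to suspect the problem. The $L-1$ unknown functions are not linked by any smoothness in time, so their joint metric entropy is proportional to $L$. We show that the accumulation can nevertheless be avoided. If the marginal laws are bounded below and each $C_k$ is $\beta$-H\"older, then
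\[
\varepsilon^{-2-d/\beta}\times\text{a power of }\log(L/\varepsilon)
\]
paths suffice to estimate all the $C_k$ uniformly within $\varepsilon$. Up to logarithms, this is what one regression needs \citep{St}. Adding up errors leads instead to $(L/\varepsilon)^{2+d/\beta}$ paths. Together with a lower bound, our estimate gives the minimax bias as a function of both $M$ and $L$.

The convergence of regression methods has been studied by \citet{CLP}, \citet{EKT} and \citet{Z}, among others, for fixed $L$ or with constants that grow at least polynomially in $L$. Direct optimization over stopping rules \citep{B2} avoids the recursion, but its error bounds involve the entropy of the whole class of rules. \citet{BKS} obtain polynomial dependence on $L$ when the transition densities are known. The expansion of \citet{CG} converges uniformly in $L$, but it requires nested conditional simulation.

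Related questions arise in offline reinforcement learning. If the total reward is normalized to one, the number of trajectories needed for a time-inhomogeneous control problem grows linearly with the horizon, even for finitely many well covered states \citep{YBW}. Logarithmic dependence is possible for finite time-homogeneous models \citep{Ren}. \citet{XJ} and \citet{Jia} study what can be learned when only the value function is assumed to have a simple form. Their upper bounds grow at least polynomially with the horizon. Our setting is time-inhomogeneous, the assumption of smoothness concerns only the optimal values, and there is an approximation error on every date.

Section~\ref{Main} contains the assumptions, the lower bound, the construction of the estimates and their rates. Section~\ref{Ex} gives three examples and Section~\ref{Concl} concludes. The proofs are in Section~\ref{Proofs}, and the standard inequalities they use are listed in the Appendix.

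\section{Main results}\label{Main}
\subsection{Assumptions}
For $\beta>0$, let $l$ be the largest integer strictly below $\beta$. The H\"older class $\Sigma(\beta,H)$ consists of the $l$ times differentiable functions $g$ on $[0,1]^d$ such that $|g(x')-g_x(x')|\le H\|x'-x\|^\beta$ for all $x,x'$. Here $g_x$ is the Taylor polynomial of $g$ of degree $l$ at $x$. For a chain with values in $[0,1]^d$ we use the following conditions, each required for $k=1,\dots,L-1$.
\begin{description}
\item[(A1)] $\P(X_k\in Q)\ge\gamma\operatorname{vol}(Q)$ for every Borel set $Q\subset[0,1]^d$, where $\gamma>0$.
\item[(A2)] $C_k\in\Sigma(\beta,H)$.
\item[(BA)] $\P(0<|C_k(X_k)-f_k(X_k)|\le\delta)\le b\,\delta^\alpha$ for all $\delta>0$.
\end{description}
The last is the boundary assumption of \citet{B1}. We allow $\alpha=0$, in which case it is no restriction when $b\ge1$. The payoffs need only be measurable, and transition densities need not exist. The numbers $\beta,H,\gamma$ are regarded as known.

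\subsection{Non-asymptotic bounds for the bias}
Put
\[
\Psi(\varepsilon)=\varepsilon\min\{1,\ bL\varepsilon^\alpha\},
\]
and let $\tau^*$ be the optimal rule, given by \eqref{Rule} with $C_k$ in place of $\widehat C_k$. We shall estimate the continuation values from below. The reason is the following form of the usual argument for $\varepsilon$-optimal stopping times.

\begin{prop}\label{Bias}
Let $\widehat C_k$ be fixed functions with $0\le C_k-\widehat C_k\le\varepsilon$ for all $k<L$. Then
\begin{equation}\label{Pathwise}
0\le V_0-\E f_{\widehat\tau}(X_{\widehat\tau})\le\varepsilon\,
\P\bigl(C_k(X_k)-f_k(X_k)\le\varepsilon\text{ for some }k<\tau^*\bigr).
\end{equation}
Under {\rm(BA)} the right-hand side is at most $\Psi(\varepsilon)$.
\end{prop}

Let $\mathcal P_L$ be the set of chains and payoffs with $L$ dates that satisfy (A1), (A2) and (BA). The minimax bias is
\[
\mathcal R(M,L)=\inf_{\widehat\tau}\ \sup_{\mathcal P_L}\ \bigl[V_0-\E f_{\widehat\tau}(X_{\widehat\tau})\bigr].
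\]
The infimum is over all stopping rules constructed from the payoffs and $M$ independent paths. The rules may be randomized and path dependent.

\begin{prop}\label{Lower}
Let $\gamma\le1/2$ and $b\ge4^\alpha$. There is $c>0$, depending only on $d,\beta,H,\alpha$, such that $\mathcal R(M,L)\ge c\,\Psi(\varepsilon_M)$ for all $M\ge1$ and $L\ge2$.
\end{prop}

It remains to construct estimates that satisfy the hypothesis of Proposition~\ref{Bias} with $\varepsilon$ close to $\varepsilon_M$, however large $L$ is.

\subsection{Testing continuation values by trading}\label{Test}
In this subsection the state space is an arbitrary measurable space. For each $k<L$, fix a finite measurable partition $\mathcal Q_k$ of it. A \emph{site} is a pair $(k,Q)$ with $k<L$ and $Q\in\mathcal Q_k$. A path \emph{visits} this site if $X_k\in Q$. Let $\cS$ be the set of sites. We identify a function on $\cS$ with a sequence of functions that are constant on the cells.

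Suppose that we are given numbers $a>0$, $p>0$ and $\eta\in(0,1]$, and measurable functions $\varphi_k$, such that at every site
\begin{equation}\label{Input}
\P(X_k\in Q)\ge p,\qquad 0\le C_k-\varphi_k\le a,\qquad \osc_Q(C_k-\varphi_k)\le\eta.
\end{equation}
Here $\osc_Q g=\sup_Q g-\inf_Q g$. The aim is to reduce the error $a$ by almost one half. Fix a failure probability $\zeta\in(0,1)$ and an integer $J$ with $2^J\ge L/p$, so that $|\cS|<2^J$. Put
\begin{equation}\label{Par}
\Lambda=J+\log(1/\zeta),\qquad m=\Bigl\lceil\frac{48\Lambda}{p\eta^2}\Bigr\rceil .
\end{equation}
Take two independent samples of $m$ paths each. One serves as the \emph{reference sample} and the other as the \emph{trading sample}. Both assignments of these roles will be used.

\paragraph{Codes}
A \emph{code} is a pair $(A^+,A^-)$ of disjoint subsets of $\cS$. Its length is $|A^+|+|A^-|$. The reference sample decodes it into a set $R\subset\cS$ as follows. Each reference path carries a flag, which is initially down. The flag is put up when the path visits $A^+$, put down when it visits $A^-$, and otherwise left alone. A site belongs to $R$ if more than half of its reference visitors leave it with their flag up. Since flags travel with the paths, a short code can describe a set that extends over many dates. The empty code gives $R=\emptyset$.

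\paragraph{Strategies}
A \emph{strategy} $\pi=(A^+,A^-,E)$ consists of a code, which gives a set $R$, and an entry set $E\subset\cS$. Its length is $|\pi|=|A^+|+|A^-|+|E|$. On each trading path it buys the option at the first date $\sigma$ on which the path visits $E$. It sells at the first date $\tau>\sigma$ such that
\begin{equation}\label{Exit}
\tau=L,\quad\text{or the site visited is not in }R,\quad\text{or }f_\tau(X_\tau)\ge\varphi_\tau(X_\tau)+a/2.
\end{equation}
It buys again at the first visit to $E$ on or after $\tau$, and so on. Each pair $(\sigma,\tau)$ is called a \emph{trade}. Let $N_\pi$ be the total number of trades on the trading sample. For a sequence of functions $u=(u_k)_{k<L}$, with $u_L=0$, define the gain
\[
G_\pi(u)=\sum_{\text{trading paths}}\ \sum_{\text{trades}}
\bigl[\max(f_\tau,u_\tau)(X_\tau)-u_\sigma(X_\sigma)\bigr].
\]
This is the profit made against a dealer who quotes $u$ as the continuation values.

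\paragraph{The halving step}
Call $z:\cS\to[0,a]$ \emph{admissible} if
\begin{equation}\label{Adm}
G_\pi(\varphi+z)\le2\eta N_\pi+\frac{\Lambda}{\eta}\,|\pi|
\end{equation}
for every strategy $\pi$ and both assignments of the samples. The first term on the right is a fee per trade, and the second is a penalty for complexity. For each site $v$, let $\widehat z(v)$ be the least value of $z(v)$ over all admissible $z$. This is the value of a finite linear program. If no $z$ is admissible, put $\widehat z=0$. The output of the step is $\varphi+\widehat z$.

\begin{prop}\label{Halving}
Assume \eqref{Input}. With probability at least $1-\zeta$,
\[
0\le C_k-(\varphi_k+\widehat z_k)\le a/2+6J\eta\qquad\text{for all }k<L.
\]
\end{prop}

The correction $\widehat z$ is constant on cells, so it preserves the oscillation bound in \eqref{Input}. We may therefore repeat the step with fresh paths. Starting from $\varphi=0$ and $a=1$, the error after $r$ steps is at most $2^{-r}+12J\eta$. This proves the following.

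\begin{cor}\label{Agg}
Let $\eta<1$ and $r=\lceil\log_2(1/\eta)\rceil$. Suppose that $\P(X_k\in Q)\ge p$ and $\osc_Q C_k\le\eta$ at every site. From $2rm$ paths one obtains estimates such that, with probability at least $1-r\zeta$,
\[
0\le C_k-\widehat C_k\le13J\eta\qquad\text{for all }k<L.
\]
\end{cor}

\paragraph{Discussion}
An approximation error $\eta$ on each of $L$ dates thus produces a total error of order $\eta\log(L/p)$. The sequence of cells visited need not be Markov. For instance, $X_k$ may be the whole history of the market, with cells defined by a few factors that approximately determine $C_k$.

The idea of the proof is as follows. If a candidate is too low, then buying where it is too low is profitable. The strategy that does this may be too long for its profit to exceed the penalty in \eqref{Adm}. In that case it makes few trades relative to its length. Its open positions then provide a code of half the length for nearly the same region. Each shortening costs $5\eta$ in accuracy, and the length can be halved only $J$ times.

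Several ingredients are borrowed. Testing a supermartingale by trading underlies Doob's upcrossing inequality and the framework of \citet{SV}. Describing a set by a short list of corrections is the idea of sample compression \citep{FW}. The passage through logarithmically many levels resembles region growing \citep{LR}. Repeatedly halving the error of a lower estimate was used for control problems by \citet{Sid}.

\subsection{Estimation algorithm for smooth continuation values}\label{Alg}
Assume (A1) and (A2), and fix $\varepsilon,\zeta\in(0,1)$. A dyadic number will mean one of $1,\frac12,\frac14,\dots$, and a polynomial will have degree at most $l$. Put
\[
r=\lceil\log_2(1/\varepsilon)\rceil,\qquad J=\lceil c_1\log(L/\varepsilon)\rceil .
\]
Let $\kappa$ be the largest dyadic number with $c_0\kappa^{\beta\wedge1}\le1/(192J)$. The constants $c_0$ and $c_1$ are specified in Section~\ref{ProofUniform}. Start from $\varphi=0$, and do the following for $a=1,\frac12,\dots,2^{-(r-1)}$.
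\begin{enumerate}
\item Let $h$ be the largest dyadic number with $H(\sqrt d\,h)^\beta\le a/16$. Partition $[0,1]^d$ into cubes of side $\kappa h$, and put $p=\gamma(\kappa h)^d$ and $\eta=a/(192J)$.
\item Starting from $\varphi$, apply the halving step three times. Each time use fresh paths, the failure probability $\zeta/(3r)$, and the error bound delivered by the preceding step. Call the result $\psi$.
\item For each $k<L$ and each dyadic cube of side $h$, choose a polynomial $P$ with $\psi_k-a/16\le P\le\psi_k+a/4$ on that cube. Take the one with the smallest Euclidean norm of coefficients, or $P=0$ if there is none. Redefine $\varphi_k=P-a/4$ on the cube.
\end{enumerate}
The estimates $\widehat C_k$ are the final functions $\varphi_k$.

\subsection{Rates of convergence}
Put
\[
q=2+\frac{d}{\beta\wedge1},\qquad \lambda=\frac{(q+1)\beta}{2\beta+d}.
\]

\begin{thm}\label{Uniform}
Assume {\rm(A1)} and {\rm(A2)}. There is a constant $K$, depending only on $d,\beta,H,\gamma$, such that the algorithm uses at most
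\begin{equation}\label{Paths}
K\,\varepsilon^{-2-d/\beta}\,\log^q\!\Bigl(\frac L\varepsilon\Bigr)\log\!\Bigl(\frac{L}{\varepsilon\zeta}\Bigr)
\end{equation}
paths and, with probability at least $1-\zeta$,
\[
0\le C_k(x)-\widehat C_k(x)\le\varepsilon\qquad\text{for all }k<L\text{ and }x\in[0,1]^d.
\]
\end{thm}

Together with Propositions~\ref{Bias} and~\ref{Lower}, this answers the question of the introduction.

\begin{thm}\label{Minimax}
Let $\alpha\ge0$, $\gamma\le1/2$ and $b\ge4^\alpha$. There are positive constants $c,c'$, depending only on $d,\beta,H,\gamma,\alpha$, such that for all $M,L\ge2$
\[
c\,\Psi(\varepsilon_M)\ \le\ \mathcal R(M,L)\ \le\ c'\,\Psi\bigl(\varepsilon_M\log^\lambda(LM)\bigr).
\]
Suppose, in place of {\rm(BA)}, that $\P(0<|C_k(X_k)-f_k(X_k)|\le\delta_0)=0$ for all $k<L$ and a known $\delta_0\in(0,1)$. Then there is a rule based on $M$ paths with
\[
V_0-\E\widehat V_0\le\frac{L}{\delta_0}\exp\Bigl(-\frac{M\delta_0^{2+d/\beta}}{K\log^q(L/\delta_0)}\Bigr).
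\]
\end{thm}

\paragraph{Discussion}
Up to logarithms, the minimax bias is $bL\,M^{-\beta(1+\alpha)/(2\beta+d)}$ as long as $bL\le\varepsilon_M^{-\alpha}$. Beyond that point it stays at $M^{-\beta/(2\beta+d)}$. Additional dates can therefore remove the benefit of the boundary assumption, but they can do only logarithmic further harm.

The factor $bL$ corresponds to the sum of the boundary constants in \citet[Proposition~2.1]{B1}, and Proposition~\ref{Lower} shows that it is needed in the first regime. It only counts the chances a path has of coming close to the boundary. If the probability in \eqref{Pathwise} is at most $B\varepsilon^\alpha$ for all $\varepsilon$, with $B\ge1$, then the same proof gives the upper bound with $B$ in place of $bL$.

\section{Examples}\label{Ex}
\paragraph{Example 1: the American limit}
Let the coordinates of $X(t)$ be independent Brownian motions with constant drift, reflected in $[0,1]$. This is a Black--Scholes model in logarithmic coordinates, localized to a box. Let the payoff be Lipschitz in time and state, and let the $L$ dates be equally spaced in a fixed interval $[t_1,T]$ with $t_1>0$. The marginal densities are bounded below on this interval, which gives (A1). Two copies driven by the same Brownian motion never move further apart, which gives (A2) with $\beta=1$. The constants do not depend on $L$, although the one-step transition densities become unbounded as $L\to\infty$.

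Rounding a stopping time up to the next date costs $O(L^{-1/2})$. With $L=M$ we therefore obtain a rule for the American option on $[t_1,T]$ with bias
\[
O\bigl(M^{-1/(2+d)}\log^{(3+d)/(2+d)}M\bigr).
\]
The rule makes no use of the form of the dynamics. The same bound holds for any Markov process with these three properties: marginals bounded below, uniformly Lipschitz continuation values, and a discretization error bounded by a negative power of $L$.

\paragraph{Example 2: accumulation in backward regression}
Let $X_1=\dots=X_L$ be uniform on $[0,1]$. Put $f_1=1/2$ and $f_L(x)=x$, and let the other payoffs vanish. Then $C_k(x)=x$ for $k<L$, and $V_0=5/8$. Consider the Nadaraya--Watson recursion in the numerical section of \citet{B1}, with kernel $(1-x^2)^+$ and bandwidth $h$. Suppose that the sample cuts $[0,1]$ into intervals shorter than $h$.

Each backward step multiplies the vector of fitted values by the same irreducible aperiodic stochastic matrix. As $L\to\infty$, the function $\widehat C_1$ therefore converges uniformly to a constant. Translating the sample translates this constant, so it almost surely differs from $1/2$. For large $L$ the rule either always or never exercises on date 1, and it loses at least $1/8$, whatever the value of $M$.

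\paragraph{Example 3: assumption (A1) cannot be dropped}
Consider four states $w,x,0,1$ and unknown bits $\omega_1,\dots,\omega_{L-1}$. A path waits at $w$ until a date $S$ that is uniform on $\{1,\dots,L-1\}$. On that date it is at $x$, where the payoff is $1/2$. It is then absorbed at $\omega_S$, and the terminal payoff is $\omega_S$. All other payoffs vanish. Place the four states in $[0,1]^d$, and extend the kernels to the cube as mixtures with fixed smooth weights. Then (A2) holds with $H$ independent of $L$, and (BA) holds with $b=2^\alpha$.

Let the bits be independent fair coins. On a date $S$ that occurs in none of the $M$ paths, any rule earns at most $1/2$ on average, while the optimal rule earns $3/4$. The worst-case bias is thus at least $\frac14(1-M/(L-1))$.

\section{Conclusion}\label{Concl}
When the marginal laws are bounded below, estimating all the continuation values of a Bermudan option takes, up to logarithms, no more paths than estimating one of them. This yields the minimax bias of lower estimates jointly in the number of paths and the number of dates. Two questions remain open. We do not know the correct powers of the logarithms. Also, the linear programs in the halving step have exponentially many constraints, and we do not know whether the same number of paths suffices for an algorithm that runs in polynomial time.

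\section{Proofs}\label{Proofs}
Let $(\mathcal F_k)$ be the filtration of a single path, with $\mathcal F_0$ trivial. We use the following consequence of \eqref{DP} and optional sampling. If $\sigma$ and $\tau\le L$ are stopping times, then on $\{\sigma<\tau\}$
\begin{equation}\label{OS}
\E[V_\tau(X_\tau)\mid\mathcal F_\sigma]\le C_\sigma(X_\sigma).
\end{equation}
Equality holds if $f_j(X_j)\le C_j(X_j)$ whenever $\sigma<j<\tau$. For $\sigma=0$ the right-hand side is read as $V_0$.

\subsection{Proof of Proposition~\ref{Bias}}
For $j<\widehat\tau$ we have $f_j(X_j)<\widehat C_j(X_j)\le C_j(X_j)$. Hence $\widehat\tau\le\tau^*$, and equality in \eqref{OS} gives
\[
V_0-\E f_{\widehat\tau}(X_{\widehat\tau})=\E\bigl[(C_{\widehat\tau}-f_{\widehat\tau})^+(X_{\widehat\tau})\bigr].
\]
The integrand vanishes if $\widehat\tau=\tau^*$. Otherwise it lies in $(0,\varepsilon]$, because $f_k\ge\widehat C_k\ge C_k-\varepsilon$ at the point of exercise. This proves \eqref{Pathwise}. The probability there is at most $1$, and by (BA) and a union bound it is at most $bL\varepsilon^\alpha$. \qed

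\subsection{Proof of Proposition~\ref{Lower}}
We use a hypercube of models, as in \citet{AT} and \citet{B1}, and spread the difficult decisions over all dates.

\emph{The models.} Put $h=1/(4\lceil M^{1/(2\beta+d)}\rceil)$ and $N=\lfloor(h^{-d}-1)/2\rfloor\ge h^{-d}/4$. Choose $2N+1$ cubes of the grid of side $h$, with centres $x_0$ and $x_i^\pm$ for $i=1,\dots,N$. Let $\chi$ be a smooth function with values in $[0,1]$, supported in $(-\frac12,\frac12)^d$ and equal to $1$ near the origin. Write $\chi_y(x)=\chi((x-y)/h)$. For $\omega\in\{-1,1\}^N$ define
\[
g_\omega=\frac12+\rho\Bigl[\frac12\chi_{x_0}+\sum_{i=1}^N\omega_i\bigl(\chi_{x_i^+}-\chi_{x_i^-}\bigr)\Bigr],\qquad \rho=c_2h^\beta.
\]
The bumps have disjoint supports. We can therefore choose $c_2\in(0,1/14]$, depending only on $d,\beta,H$, so that every $g_\omega$ belongs to $\Sigma(\beta,H)$. Note that $1/4\le g_\omega\le3/4$. Choose also points $y_i^\pm\ne x_i^\pm$ with $\chi_{x_i^\pm}(y_i^\pm)=1$.

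For $k<L$ let $f_k=1/2$ at the $2N$ points $x_i^\pm$, and $f_k=0$ elsewhere. Let $f_L(x)$ be the first coordinate of $x$. Put $\mu=\frac12\min\{1,bL\rho^\alpha\}$. Up to date $L-1$ a path behaves as follows.
\begin{itemize}
\item With probability $1-\mu$ it starts at a uniform point of the cube and stays there.
\item With probability $\mu$ it waits at $x_0$ until a date $S$ that is uniform on $\{1,\dots,L-1\}$. On date $S$ it is at a uniformly chosen point $x_i^\pm$. Afterwards it stays at the corresponding $y_i^\pm$.
\end{itemize}
This is a Markov chain. On date $k\le L-2$ it leaves $x_0$ with probability $1/(L-1-k)$, moves from $x_i^\pm$ to $y_i^\pm$, and fixes all other points. In the last step it moves from $x$ to $(1,\dots,1)$ with probability $g_\omega(x)$, and to the origin otherwise.

We have $C_{L-1}=g_\omega$. Moreover $g_\omega(y_i^\pm)=g_\omega(x_i^\pm)$, and the average of $\max(\frac12,g_\omega)$ over the points $x_i^\pm$ is $\frac12+\frac\rho2=g_\omega(x_0)$. Backward induction gives $C_k=g_\omega$ for all $k<L$, so (A2) holds. Since $\mu\le1/2$, so does (A1).

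The difference $|C_k-f_k|$ equals $\rho$ at the points $x_i^\pm$ and is at least $1/4$ elsewhere. On each date these points have total probability $\mu/(L-1)\le b\rho^\alpha$. This proves (BA) for $\delta<1/4$. For $\delta\ge1/4$ it follows from $b\ge4^\alpha$.

\emph{The loss.} Fix a rule $\widehat\tau$. Given the $M$ training paths, let $t_i^\pm$ be the probability that $\widehat\tau=S$ on a new path of the second kind with $X_S=x_i^\pm$. The law of $(X_1,\dots,X_{L-1})$ does not depend on $\omega$. Hence $t_i^\pm$ is the same function of the training paths in every model. Put $e_i^\pm(\omega)=t_i^\pm$ if $\pm\omega_i=1$, and $e_i^\pm(\omega)=1-t_i^\pm$ otherwise.

Given $X_1,\dots,X_{L-1}$, exercise on date $S$ earns $1/2$, and any other decision earns at most $g_\omega(X_{L-1})$ on average. The optimal rule earns the best of the available amounts. Therefore
\begin{equation}\label{Assouad}
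V_0-\E_\omega f_{\widehat\tau}(X_{\widehat\tau})\ge\frac{\mu\rho}{2N}\sum_{i=1}^N\E_\omega\bigl[e_i^+(\omega)+e_i^-(\omega)\bigr].
\end{equation}

Let $\omega'$ differ from $\omega$ only in coordinate $i$. The two models differ only in the last step, and only when $X_{L-1}$ lies in one of two cubes. This event has probability at most $2h^d+\mu/N\le4h^d$. On it, the Kullback--Leibler divergence of the last step is at most $\frac{16}3(2\rho)^2$. The divergence for $M$ paths is thus at most $86M\rho^2h^d\le86c_2^2\le1/2$. By Pinsker's inequality the total variation distance is at most $1/2$.

Since $e_i^\pm(\omega')=1-e_i^\pm(\omega)$, it follows that $\E_\omega e_i^\pm(\omega)+\E_{\omega'}e_i^\pm(\omega')\ge1/2$. Averaging \eqref{Assouad} over $\omega$ gives
\[
\mathcal R(M,L)\ge\mu\rho/4=\Psi(\rho)/8.
\]
Finally, $\rho\ge c_28^{-\beta}\varepsilon_M$, and $\Psi(t\varepsilon)\ge t^{1+\alpha}\Psi(\varepsilon)$ for $0<t\le1$. \qed

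\subsection{Proof of Proposition~\ref{Halving}}
Define
\[
z^*(k,Q)=\inf_Q(C_k-\varphi_k),\qquad T=\{v\in\cS:\ z^*(v)\ge a/2\},\qquad n=\frac{24\Lambda}{\eta^2}.
\]
These objects do not depend on the two samples. By \eqref{Input}, $z^*$ takes values in $[0,a]$ and
\begin{equation}\label{Sandwich}
\varphi+z^*\le C\le\varphi+z^*+\eta .
\end{equation}
The first lemma contains all the probability needed. It concerns only the true continuation values, so no union bound over candidates is taken.

\begin{lem}\label{Good}
With probability at least $1-\zeta$, the following hold for both assignments of the samples.
\begin{enumerate}
\item[\rm(i)] Every site is visited by at least $n$ paths of each sample.
\item[\rm(ii)] $G_\pi(C)\le\eta N_\pi+\Lambda|\pi|/\eta$ for every strategy $\pi$.
\item[\rm(iii)] $G_\pi(C)\ge-\eta N_\pi-\Lambda|\pi|/\eta$ for every strategy $\pi$ whose set $R$ is contained in $T$.
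\end{enumerate}
\end{lem}

\begin{proof}
The number of visitors to a site is binomial with mean at least $mp\ge2n\ge48\Lambda$. By the Chernoff bound, (i) fails with probability at most $2\cdot2^Je^{-6\Lambda}\le\zeta/2$.

Fix an assignment and a strategy $\pi$, and condition on the reference sample. Then $R$ is a fixed set. On one trading path, let $(\sigma_i,\tau_i)$ be the $i$th trade, with $\sigma_i=\tau_i=L$ if there is none. These are stopping times, and $\tau_i\le\sigma_{i+1}$. Put
\[
I_i=\mathbf 1_{\{\sigma_i<L\}},\qquad \xi_i=I_i\bigl[V_{\tau_i}(X_{\tau_i})-C_{\sigma_i}(X_{\sigma_i})\bigr].
\]
Given $\mathcal F_{\sigma_i}$, the variable $\xi_i$ lies in an interval of length $I_i$, and by \eqref{OS} its mean is at most zero. Hoeffding's lemma gives
\[
\E\bigl[\exp\{8\eta(\xi_i-\eta I_i)\}\bigm|\mathcal F_{\sigma_i}\bigr]\le1 .
\]
The variables $\xi_i$ and $I_i$ are $\mathcal F_{\sigma_{i+1}}$-measurable. We may therefore multiply over $i<L$, and then over the independent trading paths, to obtain
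\[
\E\exp\{8\eta(G_\pi(C)-\eta N_\pi)\}\le1 .
\]
By Markov's inequality, the bound in (ii) fails for $\pi$ with probability at most $e^{-8\Lambda|\pi|}$.

Suppose now that $R\subset T$. On a date $j$ with $\sigma_i<j<\tau_i$, none of the conditions in \eqref{Exit} holds. At the point $X_j$ we thus have
\[
f_j<\varphi_j+a/2\le\varphi_j+z^*_j\le C_j .
\]
So equality holds in \eqref{OS}, and the same argument applies to $-\xi_i$. The bound in (iii) therefore also fails for $\pi$ with probability at most $e^{-8\Lambda|\pi|}$.

The strategy of length zero makes no trades and satisfies both bounds. There are at most $(3|\cS|)^s$ strategies of length $s\ge1$, and $3|\cS|e^{-8\Lambda}\le3\cdot2^Je^{-8J}\zeta\le\zeta/100$. Summing over both bounds and both assignments gives a failure probability of at most $4\sum_{s\ge1}(\zeta/100)^s\le\zeta/2$.
\end{proof}

The rest of the proof is deterministic, and takes place on the event of Lemma~\ref{Good}. By \eqref{Sandwich}, $G_\pi(\varphi+z^*)\le G_\pi(C)+\eta N_\pi$ for every $\pi$. So (ii) shows that $z^*$ is admissible, and hence
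\begin{equation}\label{Below}
\widehat z\le z^* .
\end{equation}
Now let $z$ be any admissible function, and put $D=z^*-z$. Since $z\ge0$, we have $\{D>w\}\subset T$ for every $w\ge a/2$.

\begin{lem}\label{Compress}
Let $w\ge a/2$. Suppose that one sample decodes a code of length $s$ into a set $R$ with
\[
\{D>w\}\subset R\subset T .
\]
Then the other sample decodes some code of length at most $s/2$ into a set $R'$ with
\[
\{D>w+5\eta\}\subset R'\subset T .
\]
\end{lem}

\begin{proof}
Call the two samples the first and the second, in the order in which they appear in the statement.

\emph{The new code.} We build $(B^+,B^-)$ forward in time, while following the flags of the second sample. Suppose that the sites of all dates before $k$ have been treated. The flags with which the paths arrive on date $k$ are then determined. For a site $v$ of date $k$:
\begin{itemize}
\item put $v$ in $B^+$ if $D(v)>w+5\eta$ and at most half of its visitors arrive with the flag up;
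\item put $v$ in $B^-$ if $v\notin T$ and more than half of its visitors arrive with the flag up.
\end{itemize}
The two sets are disjoint, because $B^+\subset T$ and $B^-\cap T=\emptyset$. Every site has visitors by (i). So, by construction, the decoded set $R'$ contains $\{D>w+5\eta\}$ and is contained in $T$.

Let $s'=|B^+|+|B^-|$. Let $U$ be the total number of times that a flag changes from down to up. By (i), each site of $B^+$ accounts for at least $n/2$ such changes. Each site of $B^-$ accounts for at least $n/2$ changes from up to down. There are at most $U$ of the latter, since all flags start down. Hence
\begin{equation}\label{Length}
s'\le4U/n .
\end{equation}

\emph{A strategy that trades at least $U$ times.} Let $\pi$ consist of the given code and the entry set $E=B^+$. Use the first sample for reference and the second for trading. The set decoded for $\pi$ is $R$, and $|\pi|\le s+s'$.

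Suppose that the flag of a path changes from down to up on date $k$. The path then visits $E$ on that date. So a trade begins on date $k$, unless the path has a trade with $\sigma<k<\tau$. In that case its flag was put up on date $\sigma$. On the dates strictly between $\sigma$ and $k$ it visited only sites of $R\subset T$, and none of these is in $B^-$. Its flag was therefore up on arrival on date $k$, which is a contradiction. We conclude that
\begin{equation}\label{Count}
U\le N_\pi .
\end{equation}

\emph{Comparing the gains.} Put $u=\varphi+z$. A trade $(\sigma,\tau)$ contributes to $G_\pi(u)-G_\pi(C)$ the amount
\begin{equation}\label{Trade}
(C_\sigma-u_\sigma)(X_\sigma)-\bigl[V_\tau-\max(f_\tau,u_\tau)\bigr](X_\tau).
\end{equation}
The trade begins in $B^+$, so by \eqref{Sandwich} the first term exceeds $w+5\eta$. We bound the bracket according to the three cases in \eqref{Exit}.
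\begin{itemize}
\item If $\tau=L$, the bracket is zero.
\item If the site visited is not in $R$, then $D\le w$ there. By \eqref{Sandwich}, the bracket is at most $(C_\tau-u_\tau)^+\le w+\eta$.
\item If $f_\tau\ge\varphi_\tau+a/2$, then by \eqref{Input} the bracket is at most $(C_\tau-f_\tau)^+\le a/2\le w$.
\end{itemize}
Thus \eqref{Trade} is at least $4\eta$. The admissibility of $z$ and part (iii) of Lemma~\ref{Good} now give
\[
4\eta N_\pi\le G_\pi(u)-G_\pi(C)\le3\eta N_\pi+\frac{2\Lambda}{\eta}(s+s').
\]
So $N_\pi\le2\Lambda(s+s')/\eta^2=n(s+s')/12$. With \eqref{Length} and \eqref{Count} this yields $s'\le(s+s')/3$, that is, $s'\le s/2$.
\end{proof}

Either sample decodes the code $(T,\cS\setminus T)$ into $T$. The hypothesis of Lemma~\ref{Compress} therefore holds with $w=a/2$ and $s=|\cS|<2^J$. Apply the lemma $J$ times, exchanging the samples each time. The result is a code of length less than one whose decoded set contains $\{D>a/2+5J\eta\}$. This code is empty, and so is its decoded set. Hence
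\[
z\ge z^*-a/2-5J\eta
\]
at every site. This holds for every admissible $z$, and so it holds for $\widehat z$. Together with \eqref{Sandwich} and \eqref{Below}, it gives
\[
0\le C-(\varphi+\widehat z)\le a/2+(5J+1)\eta\le a/2+6J\eta ,
\]
as required. \qed

\subsection{Proof of Theorem~\ref{Uniform}}\label{ProofUniform}
The following lemma provides the oscillation bound in \eqref{Input}.

\begin{lem}\label{Osc}
Let $g\in\Sigma(\beta,H)$, and let $Q\subset[0,1]^d$ be a cube of side $h$ with $H(\sqrt d\,h)^\beta\le a/16$. Let $P$ be a polynomial with $|g-P|\le a$ on $Q$. Then every subcube $Q'$ of side $\kappa h$ satisfies
\[
\osc_{Q'}(g-P)\le c_0\kappa^{\beta\wedge1}a,
\]
where $c_0$ depends only on $d$ and $\beta$.
\end{lem}

\begin{proof}
Fix $x\in Q'$. We have $|g-g_x|\le\kappa^\beta a/16$ on $Q'$, and $|g_x-P|\le2a$ on $Q$. Rescale $Q$ to the unit cube, and use the equivalence of norms on polynomials of degree at most $l$. This shows that the gradient of $g_x-P$ on $Q$ has norm at most $c\,a/h$, with $c=c(d,\beta)$. The oscillation of $g-P$ on $Q'$ is therefore at most $\kappa^\beta a/8+c\sqrt d\,\kappa a$.
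\end{proof}

In the rest of this proof, $c$ and $c'$ denote positive constants that depend only on $d,\beta,H,\gamma$. At every stage of the algorithm, $a>\varepsilon$, $h\ge c\,a^{1/\beta}$ and $\kappa\ge cJ^{-1/(\beta\wedge1)}$. Hence
\begin{equation}\label{Mass}
1/p\le c'J^{d/(\beta\wedge1)}a^{-d/\beta},
\end{equation}
with $c'$ independent of $c_1$. Since $\log(L/\varepsilon)\ge\log2$, we can fix $c_1$ so large that $2^J\ge L/p$ at every stage.

We claim that, as long as no halving step has failed, the stage with parameter $a$ begins with $0\le C_k-\varphi_k\le a$ for all $k<L$. This is true for $a=1$ and $\varphi=0$. Suppose that it is true at some stage.

The sides $h$ are dyadic and do not increase from stage to stage. So $\varphi_k$ is a polynomial on each dyadic cube of side $h$. By Lemma~\ref{Osc} and the choice of $\kappa$, the oscillation of $C_k-\varphi_k$ on each cell is at most $\eta$. With (A1), this gives \eqref{Input}. Apply Proposition~\ref{Halving} three times, each time conditionally on the paths used earlier. If no step fails, then
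\[
0\le C_k-\psi_k\le a/8+12J\eta=3a/16 .
\]
On a cube of side $h$, a Taylor polynomial of $C_k$ is within $a/16$ of $C_k$. It therefore lies between $\psi_k-a/16$ and $\psi_k+a/4$, so a polynomial $P$ as in step 3 exists. Any such $P$ satisfies $|C_k-P|\le a/4$. Hence $0\le C_k-(P-a/4)\le a/2$, which proves the claim for the next stage.

There are $3r$ halving steps, so the total probability of failure is at most $\zeta$. If none fails, the final error is at most $2^{-r}\le\varepsilon$.

In each step $\Lambda=J+\log(3r/\zeta)\le c'\log(L/(\varepsilon\zeta))$. By \eqref{Par} and \eqref{Mass}, the stage with parameter $a$ uses at most
\[
c'J^q\,a^{-2-d/\beta}\log\bigl(L/(\varepsilon\zeta)\bigr)
\]
paths. Summing over the dyadic numbers $a>\varepsilon$ gives \eqref{Paths}. \qed

\subsection{Proof of Theorem~\ref{Minimax}}
The lower bound is Proposition~\ref{Lower}. For the upper bound, put $\zeta=M^{-1-\alpha}$ and $\varepsilon=K_1\varepsilon_M\log^\lambda(LM)$, where $K_1\ge1$ satisfies $K_1^{2+d/\beta}\ge(2+\alpha)K$.

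If $\varepsilon\ge1$, every rule has bias at most $1\le\Psi(\varepsilon)$. Otherwise $1/M\le\varepsilon<1$, and the quantity \eqref{Paths} is at most
\[
(2+\alpha)K\varepsilon^{-2-d/\beta}\log^{q+1}(LM)\le M .
\]
By Theorem~\ref{Uniform} and Proposition~\ref{Bias}, the rule \eqref{Rule} has bias at most $\Psi(\varepsilon)+\zeta$. Since $\zeta\le\varepsilon^{1+\alpha}\le\Psi(\varepsilon)$, in both cases the bias is at most
\[
2\Psi(\varepsilon)\le2K_1^{1+\alpha}\,\Psi\bigl(\varepsilon_M\log^\lambda(LM)\bigr).
\]

For the last statement, take $\varepsilon=\delta_0$ and let $\zeta$ be the asserted bound. We may assume that $\zeta<1$. Then \eqref{Paths} equals $M$. The probability in \eqref{Pathwise} is zero, so the rule is optimal whenever the algorithm succeeds. Its bias is therefore at most $\zeta$. \qed

\section{Appendix}
\subsection{Standard inequalities}
The following facts can be found in \citet{BLM}.
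\begin{description}
\item[Hoeffding's lemma.] If $\xi$ takes values in an interval of length $1$, then $\E e^{t(\xi-\E\xi)}\le e^{t^2/8}$ for all real $t$.
\item[Chernoff bound.] If $Z$ is binomial, then $\P(Z\le\frac12\E Z)\le e^{-\E Z/8}$.
\item[Pinsker's inequality.] Two laws with Kullback--Leibler divergence $\mathcal K$ have total variation distance at most $\sqrt{\mathcal K/2}$. For Bernoulli laws with parameters $g$ and $g'$, one has $\mathcal K\le(g-g')^2/(g'(1-g'))$.
\end{description}

\end{document}
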